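# Sampling Repulsive Point Processes from Polynomial Strong Spatial Mixing: A Sharp Exponent in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anand, Göbel, Pappik and Perkins showed that exponential strong spatial mixing yields a near-linear time perfect sampler for Gibbs point processes with finite-range, repulsive potentials. We ask how much slower the decay may be. For every $d\ge2$ and $\alpha<d/4$ we construct a finite-range, repulsive potential on $\mathbb R^d$, not translation invariant, that has strong spatial mixing at rate $t^{-\alpha}$ and admits no polynomial-time sampler on boxes, even an approximate one, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Conversely, for finite-range, repulsive potentials, any rate $o(t^{-(d-1)/2})$ implies an exponential rate. In the plane the two exponents meet at $1/2$.

## 1 Introduction

A Gibbs point process describes a gas of interacting particles in continuous space, and drawing samples from it is a basic task in statistical physics and spatial statistics. Rigorous guarantees for this task usually rest on decay of correlations: if a change to the model is barely felt far away, a sample can be assembled from local pieces.

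Anand, Göbel, Pappik and Perkins [2] proved a strong form of this principle. For finite-range, repulsive potentials, strong spatial mixing with exponential decay gives a perfect sampler whose expected running time is near-linear in the volume. The first extension they propose is to require only that the decay beat the volume growth of $\mathbb R^d$.

How far can the hypothesis be weakened? We show that there is a limit, and that in the plane it is the fourth root of the volume growth.

### 1.1 Gibbs point processes and strong spatial mixing

A *repulsive pair potential of range $r$* is a symmetric measurable function $\phi:\mathbb R^d\times\mathbb R^d\to[0,\infty]$ that vanishes when $\operatorname{dist}(x,y)\ge r$. As in [2], translation invariance is not assumed. Given a bounded region $\Lambda$ and a bounded activity function $\boldsymbol\lambda\ge0$, the Gibbs point process $\mu_{\boldsymbol\lambda,\Lambda}$ is the Poisson process of intensity $\boldsymbol\lambda$ on $\Lambda$ reweighted by $e^{-H(\xi)}$, where $H(\xi)=\sum_{\{x,y\}\subseteq\xi}\phi(x,y)$. We write $|\mu-\mu'|_{W}$ for the total variation distance between the projections to $W$.

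**Definition 1.** Let $f:[0,\infty)\to[0,\infty)$ be non-increasing. The potential $\phi$ has *strong spatial mixing with rate $f$ up to $\lambda$* if, for all bounded measurable $\Lambda,W$ and all $\boldsymbol\lambda,\boldsymbol\lambda'\le\lambda$,
$$|\mu_{\boldsymbol\lambda,\Lambda}-\mu_{\boldsymbol\lambda',\Lambda}|_{W}\le|W|\,f\big(\operatorname{dist}(W,\operatorname{supp}(\boldsymbol\lambda-\boldsymbol\lambda'))\big).$$

For $f(t)=ae^{-bt}$, the algorithm of [2] samples perfectly on boxes $\Lambda$ in expected time $O(|\Lambda|\log^{O(1)}|\Lambda|)$, and in expected time $O(|\Lambda|)$ for hard spheres.

### 1.2 Polynomial decay

Our main result is a lower bound.

**Theorem 2.** *Let $d\ge2$ and $0<\alpha<d/4$. There are constants $a,\lambda>0$ and a finite-range, repulsive potential on $\mathbb R^d$ that has strong spatial mixing with rate $a(1+t)^{-\alpha}$ up to $\lambda$, such that:*

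1. *it does not have strong spatial mixing up to $\lambda$ with any exponential rate;*
2. *unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no algorithm, given a box $\Lambda$ with integer corners, samples from $\mu_{\lambda,\Lambda}$ within total variation distance $1/4$ in expected time polynomial in $|\Lambda|$ and the input length.*

Here an algorithm is a randomized Turing machine. The potential is a step function, described on $\Lambda$ by $O(|\Lambda|)$ disjoint slabs and a table of values. The algorithm may read as many binary digits of this description as its time allows, and it only has to report which slabs are occupied. Thus the hardness does not come from evaluating $\phi$.

In the other direction, decay far slower than proposed in [2] is enough.

**Theorem 3.** *Let a finite-range, repulsive potential on $\mathbb R^d$ have strong spatial mixing with rate $f$ up to $\lambda$, where $\liminf_{t\to\infty}t^{(d-1)/2}f(t)=0$. Then it has strong spatial mixing with an exponential rate up to $\lambda$. In particular, the guarantees of [2] apply to it.*

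**Corollary 4.** *Consider finite-range, repulsive potentials on $\mathbb R^2$ that have strong spatial mixing with rate $O(t^{-\alpha})$. If $\alpha>1/2$, each has a perfect sampler on boxes with near-linear expected running time. If $\alpha<1/2$, some have no polynomial-time approximate sampler unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

### 1.3 Related work and future directions

**Related work.** Perfect sampling from spatial mixing was first obtained for discrete systems [3, 9]. For repulsive point processes, Michelen and Perkins [18] introduced the exponential case of Definition 1 and established it at low activity. Göbel, Jenssen, Michelen, Pappik, Perkins and Schiller [12] extended it to their spectral threshold, and Kuchukova, Vempala and Zhang [15] derived spectral independence from it. All of these point-process results concern exponential decay.

Upgrading a finite-size condition to exponential decay is classical [7, 17]. The usual union bound over the surface of a cube requires the rate $o(t^{-(d-1)})$. The exponent $(d-1)/2$ is familiar in models with correlation inequalities, through Simon's inequality for ferromagnets [20] and the inequality of van den Berg and Kesten for percolation [4]. We obtain it without such inequalities, by combining the ratio form of spatial mixing [2, 23] with relative entropy. Dewan and Muirhead [5] used relative entropy for related bounds in percolation.

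Approximation is known to be hard for several spin systems on planar graphs [13, 14], but we know of no earlier hardness result under uniform polynomial mixing in Euclidean space. The closest example to part 1 of Theorem 2 is the critical planar Ising model. By an inequality of Ding, Song and Sun [6], which we also use, it has decay exponent $1/8$ uniformly over external fields.

Our gadget draws on Dyson's hierarchical model [8], the block spins of Simon and Griffiths [21], and Leiserson's fat-trees [16]. Using the phase of a gadget as a spin is the idea of Sly's reduction [22]. Self-simulation across scales goes back to work on reliable computation [11].

**Future directions.** We leave open the endpoint $\alpha=1/2$ in the plane, and the interval $d/4\le\alpha\le(d-1)/2$ for $d\ge3$. Our hard potential is not translation invariant, so slower decay may suffice for translation-invariant potentials such as hard spheres.

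### 1.4 Outline of the paper

Section 2 explains the two exponents and Section 3 collects tools. Section 4 proves Theorem 3. Section 5 gives the recursive construction, and Section 6 deduces Theorem 2. Two lemmas about a finite gadget are deferred to Section 7.

## 2 Intuitive idea behind the construction

Suppose each of the $L^{d-1}$ cells on the surface of a cube feels a distant boundary with strength $\varepsilon$. The relative entropy between two boundary conditions is then $O(L^{d-1}\varepsilon^2)$, so almost no information enters the cube when $\varepsilon\ll L^{-(d-1)/2}$. This gives Theorem 3.

Conversely, somewhat more than $\varepsilon^{-2}$ spins of bias $\varepsilon$ can hold a reliable bit. We build Ising *cables* that carry one bit in this diluted form, and wire them into an instance of maximum cut.

The difficulty is to keep the bias small under the worst boundary condition. The cable needs an amplifier that restores a weak signal but saturates at $\varepsilon$. A nearly critical mean-field ferromagnet on $N$ spins does this with $\varepsilon\approx N^{-1/4}$, and taking $N\approx L^d$ gives the exponent $d/4$.

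Mean-field models have long edges and large degrees. We therefore use a hierarchical version with little wiring, and realize its wires by the cables of the previous scale. Errors do not accumulate across scales, because joining two cables end to end squares their error.

## 3 Preliminaries

The letters $C,c$ denote positive constants that may change from line to line and never depend on a scale or an instance. We write $u=(1\pm\delta)v$ for $|u-v|\le\delta v$.

### 3.1 Gibbs point processes

We absorb $\Lambda$ into the activity function, so all activity functions have bounded support and are at most $\lambda$. We use two standard facts (see [18]). The process is dominated by a Poisson process of intensity $\lambda$. Given its configuration $\xi$ in $W$, the process outside $W$ is Gibbs with activity $\mathbf 1_{W^c}(y)\boldsymbol\lambda(y)e^{-\sum_{x\in\xi}\phi(x,y)}$.

Hence conditioning two processes on the same $\xi$ does not enlarge the set where their activities differ. We may therefore couple them one region at a time and add the failure probabilities. We call this *sequential coupling*.

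A *cell* is a cube $Q=r(z+[0,1)^d)$ with $z\in\mathbb Z^d$, and $Q^+$ is the concentric cube of side $3r$. Let $\gamma(t)$ be the supremum of $|\mu_{\boldsymbol\lambda}-\mu_{\boldsymbol\lambda'}|_{Q^+}$ over all cells and all pairs that agree within distance $t$ of $Q^+$. Put $\gamma(t)=1$ for $t<0$.

**Lemma 5.** *Let $W\subseteq Q$ be measurable, and let $\boldsymbol\lambda,\boldsymbol\lambda'$ agree within distance $t\ge0$ of $Q^+$. The two projections $\nu,\nu'$ to $W$ satisfy*
$$\mathrm{KL}(\nu\,\|\,\nu')\le C\gamma(t)^2,\qquad|\nu-\nu'|_{TV}\le C|W|\gamma(t).$$
*Consequently $\phi$ has strong spatial mixing with rate $C\gamma(t-C)$.*

*Proof.* The density of $\nu$ at $\xi$ is proportional to $u(\xi)e^{-H(\xi)}\prod_{x\in\xi}\boldsymbol\lambda(x)$, where
$$u(\xi)=\mathbb E\exp\Big(-\sum_{x\in\xi,\,y\in\zeta}\phi(x,y)\Big),\qquad\zeta\sim\mu_{\boldsymbol\lambda\mathbf 1_{W^c}}.$$
Define $u'$ likewise. The integrand lies in $[0,1]$, depends only on $\zeta\cap Q^+$, and equals $1$ if that set is empty. Thus $|u-u'|\le\gamma(t)$ and $u,u'\ge e^{-\lambda|Q^+|}$, which gives $|d\nu/d\nu'-1|\le C\gamma(t)$.

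The first bound follows from $\mathrm{KL}\le\chi^2$. For the second it suffices to consider events that exclude the empty configuration, and these have probability at most $\lambda|W|$. For the last statement, split an arbitrary region along cells and couple sequentially. At bounded distances use the trivial bound $\lambda|W|$. ∎

### 3.2 Ising models

An Ising model on a finite graph gives $\sigma\in\{\pm1\}^V$ the weight $\exp(\sum_{uv}J_{uv}\sigma_u\sigma_v+\sum_vh_v\sigma_v)$. Fields are zero unless mentioned, and an infinite field freezes a spin. The model is a *ferromagnet* if all $J_{uv}\ge0$. We use the following results on ferromagnets.

* **Monotonicity** [10]. The measures with different boundary conditions admit a monotone coupling.
* **Griffiths' inequalities** [10]. With free or plus boundary conditions, $\langle\sigma_u\rangle$ and $\langle\sigma_u\sigma_v\rangle$ are non-decreasing in the couplings.
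* **Ding–Song–Sun** [6, Theorem 1.1]. For any boundary set and any interior fields $h_v\in[-\infty,\infty]$, we have $\langle\sigma_o\rangle^+_h-\langle\sigma_o\rangle^-_h\le2\langle\sigma_o\rangle^+_0$.
* **Lee–Yang**, in Newman's form [19]. If $X$ is a non-negative linear combination of spins with $\mathbb EX^2=1$, then $\mathbb Ee^{zX}=\prod_k(1+p_kz^2/2)$ with $p_k>0$. Comparing coefficients gives $\sum p_k=1$ and $3\sum p_k^2=3-\mathbb EX^4$.

## 4 From polynomial to exponential decay

*Proof of Theorem 3.* Rescale so that $r=1$, and note that $\gamma\le3^df$. Tile space by blocks of integer side $L\ge3$, and measure distance between blocks in the $\ell_\infty$ metric on their indices. Let $\omega(k)$ be the supremum of $|\mu_{\boldsymbol\lambda}-\mu_{\boldsymbol\lambda'}|_B$ over blocks $B$ and pairs that agree on all blocks within distance $k$ of $B$.

To bound $\omega(1)$, reveal one at a time the at most $2dL^{d-1}$ cells in the outermost layer of $B$. By Lemma 5, each has conditional relative entropy at most $Cf(L-2)^2$. Given this layer, the two laws on the rest of $B$ coincide. The chain rule and Pinsker's inequality give
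$$\omega(1)\le CL^{(d-1)/2}f(L-2).$$
By hypothesis we can fix $L$ with $7^d\omega(1)\le1/2$.

Now let $k\ge3$, and couple sequentially the blocks at distance exactly $3$ from $B$. This fails with probability at most $7^d\omega(k-3)$. If it succeeds, the conditional laws on $B$ are equal. If it fails, the conditional activities still agree on the blocks within distance $1$ of $B$. Hence
$$\omega(k)\le7^d\omega(k-3)\,\omega(1)\le\tfrac12\,\omega(k-3).$$
Each $Q^+$ meets at most $2^d$ blocks, so $\gamma$ decays exponentially. Lemma 5 completes the proof. ∎

## 5 The construction

### 5.1 Cables

A *cable* is a ferromagnet with two *ports*. These are disjoint tuples of spins of equal length, with no edge inside either tuple. The *kernel* $K(\sigma,\tau)$ is the partition function with the ports frozen to $\sigma$ and $\tau$. A cable is *symmetric* if an automorphism exchanges its ports.

**Definition 6.** A positive function $g$ on port configurations is *$\eta$-rigid* if
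$$\sum_\sigma g(\sigma)^{j-1}g(-\sigma)\le\eta\sum_\sigma g(\sigma)^j\qquad(j=2,3).$$
A cable is *$(\delta,\eta)$-binary*, with *profile* $g$, if $g$ is $\eta$-rigid and, for all $\sigma,\tau$,
$$K(\sigma,\tau)=(1\pm\delta)\sum_{s=\pm1}g(s\sigma)g(s\tau).$$

Thus the ports communicate through one hidden spin $s$. Rigidity says that cables glued at a port rarely have different hidden spins.

The *double* of a cable consists of two copies glued along their right ports. It is symmetric and has kernel $KK^{\mathsf T}$.

**Lemma 7.** *If $\delta,\eta\le1/10$, the double of a $(\delta,\eta)$-binary cable is $(10\delta^2,C\eta)$-binary.*

*Proof.* Matrix inequalities and absolute values are entrywise. Rescale $K$ so that $\sum g^2=1$, and put $F(\sigma,s)=g(s\sigma)$. Then $K=FF^{\mathsf T}+E$ with $|E|\le\delta FF^{\mathsf T}$, and
$$A:=F^{\mathsf T}F=\begin{pmatrix}1&w\\w&1\end{pmatrix},\qquad0<w\le\eta.$$
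Let $\Pi=FA^{-1}F^{\mathsf T}$ and $K_1=K\Pi K^{\mathsf T}$. Since $F^{\mathsf T}(I-\Pi)=0$,
$$|KK^{\mathsf T}-K_1|=|E(I-\Pi)E^{\mathsf T}|\le\delta^2F\big(A+A|A^{-1}|A\big)F^{\mathsf T}\le5\delta^2FAF^{\mathsf T}.$$
The last step uses $|A^{-1}|=A/(1-w^2)$ and $A^3\le(3+w^2)A$. Also $KK^{\mathsf T}\ge(1-\delta)^2FAF^{\mathsf T}$. Therefore $K_1\ge\frac12FAF^{\mathsf T}>0$ and $KK^{\mathsf T}=(1\pm10\delta^2)K_1$.

By spin-flip symmetry, $KFA^{-1/2}$ has entries $g_1(s\sigma)$ for some function $g_1$. So $K_1(\sigma,\tau)=\sum_sg_1(s\sigma)g_1(s\tau)$. We have $KF=(1\pm\delta)FA$, and $A^{-1/2}$ has negative off-diagonal entries and row sums $(1+w)^{-1/2}$. It follows that
$$g_1(\sigma)\le2\big(g(\sigma)+\eta g(-\sigma)\big),\qquad g_1(\sigma)+g_1(-\sigma)\ge g(\sigma)/2.$$
Since $2g_1(\sigma)g_1(-\sigma)=K_1(\sigma,-\sigma)>0$, the second inequality shows that $g_1>0$. It also gives $\sum g_1^j\ge c\sum g^j$. Expanding the first inequality and using the rigidity of $g$ gives $\sum g_1(\sigma)^{j-1}g_1(-\sigma)\le C\eta\sum g^j$. ∎

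### 5.2 Networks of cables

A *blueprint* is a finite graph $G$ of maximum degree $3$, without isolated vertices, whose edges are *hard* or *soft*. A soft edge $e$ has a real weight $J_e$, and each of its endpoints meets exactly one other edge, which is hard. Contracting the hard edges gives an Ising model $\bar G$. Some vertices of degree one are designated *terminals*, at most one in each hard component.

Let $\mathcal C$ be a symmetric $(\delta,\delta)$-binary cable with profile $g$, where $\delta\le1/10$. The network $G[\mathcal C]$ has a port $\sigma_v$ at each vertex and a copy of $\mathcal C$ on each edge. On a soft edge $e$, all couplings of the copy are multiplied by a factor $\theta_e\in[0,1]$. If $J_e<0$, the copy is also *twisted*: its couplings at one port are negated. We choose $\theta_e$ so that the resulting kernel $K_e$ satisfies
$$\sum_{\sigma,\tau}g(s\sigma)K_e(\sigma,\tau)g(s'\tau)\ \propto\ e^{J_ess'}.\tag{1}$$
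This is possible by continuity when $e^{-2|J_e|}\ge3\delta$. Indeed, without twisting, the ratio of the values at $s\neq s'$ and at $s=s'$ is $1$ for $\theta_e=0$ and at most $3\delta$ for $\theta_e=1$. Twisting replaces $s$ by $-s$, so we let $\theta_e$ depend only on $|J_e|$.

For a configuration $s$ of $\bar G$, let $s_v$ be the spin of the hard component of $v$.

**Lemma 8.** *Suppose the absolute weights at each vertex of $\bar G$ sum to at most $\Delta$, and that $\varepsilon:=Ce^{2\Delta}|V(G)|\delta\le1$. Freeze the terminal ports, and put*
$$w(s)=\exp\Big(\sum_{uv\text{ soft}}J_{uv}s_us_v\Big)\prod_{v\text{ terminal}}g(s_v\sigma_v).$$

1. *The partition function of $G[\mathcal C]$ is $(1\pm\varepsilon)c_0\sum_sw(s)$, where $c_0$ depends neither on the frozen values nor on the signs of the weights.*
2. *The joint law of the other ports is within total variation distance $\varepsilon$ of the following. Draw $s$ with probability proportional to $w(s)$. Then, independently, draw the two ports of each soft edge $e=uv$ with weights $g(s_u\sigma_u)K_e(\sigma_u,\sigma_v)g(s_v\sigma_v)$, and each remaining port with weights $g(s_v\sigma_v)^{\deg v}$.*

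*Proof.* Replace the kernel of each hard edge $e=uv$ by $\sum_{s_e}g(s_e\sigma_u)g(s_e\sigma_v)$. This changes the weight of every port configuration by a factor $1\pm C|V(G)|\delta$.

Now sum out the non-terminal ports. A soft edge contributes the factor (1). Any other non-terminal vertex contributes a constant if its incident hidden spins agree. Otherwise we call it *broken*, and it contributes at most $\delta$ times that constant. The hidden configurations with no broken vertex give exactly the model in the statement.

Mark one edge in each hard component, using the terminal's edge if there is one. Map each hidden configuration to the unbroken one that agrees with it on the marked edges. If $j$ vertices are broken, at most $j$ components change. The original weight is then at most $(\delta e^{2\Delta})^j$ times that of the image. Given the image and the broken set, there are at most $3^j$ preimages. So configurations with a broken vertex have relative weight at most $(1+3\delta e^{2\Delta})^{|V(G)|}-1$, which proves both parts. ∎

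### 5.3 The recursion

The next two lemmas are proved in Section 7.

**Lemma 9.** *For all large $n$ there is a cable $\Gamma_n$ with $2^{O(n^2)}$ spins and the following properties.*

1. *The couplings at each spin sum to at most an absolute constant $\Delta_0$.*
2. *It is $(O(1/n),e^{-n^4/4})$-binary, and its profile changes by a factor at most $e^{2\Delta_0}$ when one spin is flipped.*
3. *Glue copies of $\Gamma_n$ along ports, at most three at a port, and freeze some ports arbitrarily. Then $|\langle\sigma_v\rangle|\le5\cdot2^{n-n^2}$ for every spin $v$ of a copy with no frozen port.*

A *placement* of a graph is a map $\operatorname{pos}$ from its vertices to $\mathbb Z^d$ that sends adjacent vertices to points at distance at most $1$. It has *load $P$* if every point has at most $P$ preimages. Put $k_n=\lceil3\log_2n\rceil$.

**Lemma 10.** *There is a constant $P_0=P_0(d)$ with the following properties. Here $G$ is any graph of maximum degree $3$.*

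1. *Let $G$ have a placement of even load $P$, and choose labels $\iota(v)\in\{0,\dots,P-1\}$ that are distinct on each preimage. Subdivide every edge into $4P$ edges. The result has a placement of load $P_0$ in which $v$ lies at $P\operatorname{pos}(v)+\iota(v)(1,1,0,\dots,0)$.*
2. *There are an integer $L_n=2^{4n^2/d+O(n)}$ and a blueprint $B_n$ with $2^{O(n^2)}$ vertices such that $\bar B_n=\Gamma_n$ and the terminals correspond to the port spins. Let $B_n^*$ be $B_n$ doubled $k_n$ times, and let $G[B_n^*]$ have a copy of $B_n^*$ on each edge of $G$, glued along terminals. If $G$ has a placement of load $P_0$, so does $G[B_n^*]$, with the copy on $uv$ lying within distance $CL_n$ of $L_n\operatorname{pos}(u)$.*

Put $\delta_n=2^{-n^3}$ and fix a large $n_0$. Let $\mathcal C_{n_0}$ be the single edge whose kernel is proportional to $\sum_sg(s\sigma)g(s\tau)$, where $g(1)=1$ and $g(-1)=\delta_{n_0}/2$. It is $(0,\delta_{n_0})$-binary. Denote its coupling by $J_0$. For $n>n_0$ define
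$$\mathcal C_n=B_n^*[\mathcal C_{n-1}].$$
Each port of $\mathcal C_n$ is the concatenation of the ports at the terminals on one side. Every $\mathcal C_n$ is symmetric, has maximum degree $3$ and port spins of degree one, and has couplings in $[0,J_0]$.

Let $\mathsf T$ be the tree with two adjacent vertices of degree $3$ and four leaves, with all edges hard. Let $\pi_n$ be the largest magnetization of a spin in the middle cable of $\mathsf T[\mathcal C_n]$ when the four leaf ports are frozen to plus.

**Lemma 11.** *The cable $\mathcal C_n$ is $(\delta_n,\delta_n)$-binary, and $\pi_n\le2^{-n^3/3+O(n^2)}$.*

*Proof.* We use induction on $n$. In both parts of the step, Lemma 8 applies with $\Delta=3\Delta_0$ and $\varepsilon=2^{O(n^2)}\delta_{n-1}\le2^{-n^2}$.

*The cable is binary.* Let $g$ and $g_\Gamma$ be the profiles of $\mathcal C_{n-1}$ and $\Gamma_n$, and let $R$ be the length of a port of $\Gamma_n$. Define
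$$g'(\sigma_1,\dots,\sigma_R)=\sum_{s\in\{\pm1\}^R}g_\Gamma(s)\prod_ig(s_i\sigma_i).$$
By Lemmas 8 and 9, the kernel of $B_n[\mathcal C_{n-1}]$ is a constant times $(1\pm C/n)\sum_{u=\pm1}g'(u\sigma)g'(u\tau)$.

For $j\in\{2,3\}$ and signs $u_1,\dots,u_j$, expand $\sum_\sigma\prod_lg'(u_l\sigma)$ as a sum over $s^1,\dots,s^j\in\{\pm1\}^R$. The terms with $s^1=\dots=s^j$ give a constant times $\sum_s\prod_lg_\Gamma(u_ls)$. Compare any other term with the one in which all vectors equal $s^1$. Each coordinate of disagreement has at most three patterns and costs a factor at most $\delta_{n-1}e^{4\Delta_0}$. So the other terms increase the sum by a factor at most $(1+3\delta_{n-1}e^{4\Delta_0})^R\le2$, and $g'$ is $2e^{-n^4/4}$-rigid.

The cable $\mathcal C_n$ is $B_n[\mathcal C_{n-1}]$ doubled $k_n$ times. By Lemma 7 its parameters are at most $(10C/n)^{2^{k_n}}$ and $2C^{k_n}e^{-n^4/4}$. Both are below $\delta_n$.

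*The magnetization decays.* We have $\mathsf T[\mathcal C_n]=G[\mathcal C_{n-1}]$ with $G=\mathsf T[B_n^*]$. A spin $o$ of the middle cable lies on some edge $uv$ of the middle copy of $B_n^*$. Let $\Psi$ be the conditional expectation of $\sigma_o$ given the ports at the other neighbours of $u$ and $v$, of which there are at most four. The function $\Psi$ is odd. By monotonicity and Griffiths' inequality, $|\Psi|\le\pi_{n-1}$.

In the model of Lemma 8(2), $\bar\Psi(s)=\mathbb E[\Psi\mid s]$ is an odd function of at most eight spins of $\bar G$. These lie in copies of $\Gamma_n$ that contain no terminal of $G$. Condition on the values $\omega$ of $s$ at the terminals, and couple the boundary conditions $\omega$ and $-\omega$ between minus and plus. They disagree at a spin $s_x$ with probability at most $\langle s_x\rangle^+$. By Lemma 9(3),
$$\mathbb E_\omega\bar\Psi=\tfrac12\big(\mathbb E_\omega\bar\Psi-\mathbb E_{-\omega}\bar\Psi\big)\le40\cdot2^{n-n^2}\pi_{n-1}.$$
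Thus $\pi_n\le(40\cdot2^{n-n^2}+2\varepsilon)\pi_{n-1}$, and multiplying these bounds proves the claim. ∎

Put $\ell_n=\prod_{n_0<j\le n}L_j=2^{4n^3/(3d)+O(n^2)}$. Suppose $G$ has a placement of load $P_0$, and apply Lemma 10(2) for $n,n-1,\dots,n_0+1$ in turn. This places the spins of $G[\mathcal C_n]$ with load $P_0$. Summing a geometric series shows that the cable on $uv$ lies within distance $C\ell_n$ of $\ell_n\operatorname{pos}(u)$. Likewise, every constituent copy of $\mathcal C_j$ has diameter at most $C\ell_j$.

## 6 Proof of hardness

Fix $\kappa\in(0,1/2]$ with
$$\alpha\Big(\frac4{3d}+\kappa\Big)<\frac13.\tag{2}$$
By [1], there is $\varepsilon_0>0$ such that approximating the maximum cut of a cubic graph on $P$ vertices to within $\varepsilon_0P$ is NP-hard. Fix $\beta=1/\varepsilon_0$.

Let $Y$ be such a graph. Place all its vertices at the origin and apply Lemma 10(1), giving the labels $0$ and $P-1$ to two adjacent vertices. On each subdivided edge, make one middle edge soft. Giving all soft edges weight $\beta$, or all weight $-\beta$, yields blueprints $G_Y^+$ and $G_Y^-$ with $O(P^2)$ vertices.

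Let $n$ be the least integer above a large constant with $|V(G_Y^\pm)|\le2^{\kappa n^3}$, and set $N_Y^\pm=G_Y^\pm[\mathcal C_n]$. These networks have size and diameter polynomial in $P$. Lemma 8 applies to them with $\varepsilon=O(2^{-n^3/2})$.

A *test model* is obtained from some $N_Y^\pm$ in two steps. First delete any set of edges. Then replace each edge of coupling $J>0$ by a path of two edges of coupling $-J'$, where $J'>0$ and $\tanh^2J'=\tanh J$. The second step leaves the law of the old spins unchanged and makes all couplings non-positive. Placing each new spin with one of its neighbours gives load $4P_0$.

**Lemma 12.** *If two fields on a test model agree within distance $t$ of a spin $o$, the two marginals of $\sigma_o$ differ by at most $C(1+t)^{-\alpha}$.*

*Proof.* For $n_0\le j\le n$, take a copy of $\mathcal C_j$ containing $o$, together with the copies that share a port with it. This subsystem lies within distance $C\ell_j$ of $o$, and its outer ports separate it from the rest. Its cables form a tree, so a change of signs of the spins undoes all twists. Flipping the new spins then makes it a ferromagnet.

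After summing out the new spins, this ferromagnet is $\mathsf T[\mathcal C_j]$ with some couplings reduced, possibly to zero. With plus boundary and zero field, the magnetization of $o$ is therefore at most $\pi_j$. This also holds if $o$ is new, since its magnetization is at most the average of those of its two neighbours.

Suppose $t\ge C\ell_j$, and condition on the outer ports. By monotonicity and the Ding–Song–Sun inequality, the two marginals differ by at most $\pi_j$.

We may assume that $t$ is large. We may also assume $t\le C2^{\kappa n^3}\ell_n$, since otherwise the fields agree on the component of $o$. For the largest $j\le n$ with $t\ge C\ell_j$, we then have $\log_2t\le(\frac4{3d}+\kappa)j^3+O(j^2)$. Lemma 11 and (2) give $\pi_j\le Ct^{-\alpha}$. ∎

*Proof of Theorem 2.* **The potential.** Order the $m$ edges of $N_Y^\pm$. For each sign and each $0\le i\le m$, take $C_1m$ copies of the test model that keeps the first $i$ edges, where $C_1$ is a large constant. Place all these copies far apart in a box $\Lambda_Y$ of side polynomial in $P$.

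Encode $Y$ by an integer $z\ge2^P$ with $O(P^2)$ bits, and put a corner of $\Lambda_Y$ at $(z^{C_2},0,\dots,0)$. For a large integer $C_2$, the boxes of different graphs are disjoint.

Give each spin $v$ a slab $Q_v\subseteq\operatorname{pos}(v)+[0,1)^d$ of volume $\lambda^{-1}\exp(2\sum_{e\ni v}|J_e|)$. Loads, degrees and couplings are bounded, so the slabs can be chosen disjoint when $\lambda$ is a large constant. Define
$$\phi(x,y)=\begin{cases}\infty&\text{if $x,y$ lie in the same slab},\\4|J_{uv}|&\text{if }x\in Q_u,\ y\in Q_v\text{ and $uv$ is an edge},\\0&\text{otherwise.}\end{cases}$$
This potential is repulsive and has finite range.

Let $\sigma_v=1$ if $Q_v$ is occupied, and $\sigma_v=-1$ otherwise. An edge contributes the energy $|J_{uv}|(1+\sigma_u)(1+\sigma_v)$. Under any activity function, $\sigma$ therefore follows the test models with fields
$$h_v=\tfrac12\log\int_{Q_v}\boldsymbol\lambda-\sum_{e\ni v}|J_e|.$$
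These fields vanish under $\mu_{\lambda,\Lambda_Y}$. Given $\sigma$, the points in the occupied slabs are independent with densities proportional to $\boldsymbol\lambda$. The points outside all slabs form an independent Poisson process.

**Spatial mixing.** A cube $Q^+$ meets boundedly many slabs. Couple their spins sequentially, using Lemma 12 and treating conditioned spins as infinite fields. This gives $\gamma(t)\le C(1+t)^{-\alpha}$, and Lemma 5 gives the claimed rate.

**Part 1.** In $N_Y^+$, consider the ports at the two adjacent vertices of $Y$ labelled $0$ and $P-1$. For large $P$ they have diameter $O(\ell_n)$ and are at distance at least $\ell_n$. In the model of Lemma 8(2), their hidden spins are unbiased and have correlation at least $\tanh\beta$, by Griffiths' inequality. Comparing $g(\sigma)$ with $g(-\sigma)$ recovers a hidden spin from its port, with error probability at most
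$$\sum_\sigma g(\sigma)^2g(-\sigma)\Big/\sum_\sigma g(\sigma)^3\le\delta_n.$$
So the two ports stay correlated as $P\to\infty$. An exponential rate would make them independent up to an error $O(\ell_n^de^{-c\ell_n})$, a contradiction.

**Part 2.** Let $Z^\pm$ be the partition function of $N_Y^\pm$. The partition function of an Ising model on $Y$ is within a factor $2^P$ of its largest term. Lemma 8(1) therefore gives
$$\big|\log(Z^-/Z^+)-2\beta\big(\operatorname{maxcut}(Y)-|E(Y)|\big)\big|\le P.$$

Let $Z_i$ be the partition function with only the first $i$ edges. Then $Z_0$ is the same for both signs. If $uv$ is the $i$-th edge, $Z_i/Z_{i-1}$ is the expectation of $e^{J_{uv}\sigma_u\sigma_v}$ in the model with $i-1$ edges. One sample from $\mu_{\lambda,\Lambda_Y}$ supplies $C_1m$ independent observations of each of these variables.

The product of the empirical means is an unbiased estimator of $Z^\pm/Z_0$ with relative variance at most $(1+e^{4J_0}/(C_1m))^m-1$. For large $C_1$, both estimates are within a factor $2$ with probability at least $0.99$. For large $P$, they then determine the maximum cut to within $\varepsilon_0P$.

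Suppose a sampler as in the theorem exists, and stop it after $100$ times its bound on the expected running time. The procedure still succeeds with probability at least $0.73$.

The reduction needs the blueprints $B_j$ for $j\le n$, their layouts, and polynomially many digits of the possible couplings and slab volumes. These data have polynomial size and depend only on $P$. With them as advice, it computes the description of $\phi$ on $\Lambda_Y$ in polynomial time. Hence $\mathrm{NP}\subseteq\mathrm{BPP/poly}=\mathrm{P/poly}$. ∎

## 7 The gadget

It remains to prove Lemmas 9 and 10.

### 7.1 One mean-field step

Let $X$ be a non-negative linear combination of the spins of a ferromagnet, with $\mathbb EX^2=1$ and $\mathbb EX^4\le2$. Put $\psi(z)=\log\mathbb Ee^{zX}$. For positive integers $q,D$ and $R\ge D^2q^4$, take $Dq^4$ independent copies $X_i$ and $R$ new spins with sum $S$. Define
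$$A^2=Dq^3\psi'(1/q),\qquad x=\frac S{A\sqrt R},$$
and multiply the weights by $\exp(q^{-1}x\sum_iX_i)$. The result is again a ferromagnet.

**Lemma 13.** *There are absolute constants $c,D_0$ such that, for $D\ge D_0$, we have $\frac23Dq^2\le A^2\le Dq^2$ and*
$$\mathbb E\exp\big(cD(|x|-1)^2\big)\le2.$$
*Moreover, $\frac12\le\mathbb Ex^2\le2$ and $\mathbb Ex^4\le2(\mathbb Ex^2)^2$.*

*Proof.* By Lee–Yang, $\psi'(z)=z\sum_kp_k/(1+p_kz^2/2)$, where $\sum p_k=1$ and $\sum p_k^2\ge1/3$. This gives the bounds on $A$. For the even function $U(x)=A^2x^2/2-Dq^4\psi(x/q)$, it also gives
$$U'(x)=Dx(x^2-1)\sum_k\frac{p_k^2/2}{\big(1+\frac{p_k}{2q^2}\big)\big(1+\frac{p_kx^2}{2q^2}\big)}.$$
The sum lies between $1/(9+9x^2)$ and $1/2$. Hence $U(x)-U(1)\ge cD(|x|-1)^2$ everywhere, while $U(x)-U(1)\le C$ for $|x-1|\le D^{-1/2}$.

The law of $x$ is proportional to $\binom R{(R+S)/2}e^{Dq^4\psi(x/q)}$. By Stirling's formula, the binomial coefficient is at most $C2^RR^{-1/2}e^{-A^2x^2/2}$. For $|x|\le2$ it is at least a constant times this bound, because then $S^4/R^3=A^4x^4/R\le16$.

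The values of $x$ have spacing $\epsilon=2/(A\sqrt R)\le D^{-1/2}$. Normalizing by the values within $D^{-1/2}$ of $1$ yields
$$\mathbb P[x=y]\le C\epsilon\sqrt D\,e^{-cD(|y|-1)^2}.$$
Summing over $y$ bounds the exponential moment with $c/2$ by a constant. By Jensen's inequality, decreasing $c$ makes this constant $2$. The moment bounds follow for large $D_0$. ∎

### 7.2 Proof of Lemma 9

**Trees.** Set
$$q=2^n,\qquad D_j=D_0\ \ (j<n),\qquad D_n=D=n^{10},\qquad R_j=D_j^2q^{2j+2}\ \ (j\ge1).$$
A tree of level $0$ is a single spin $x^{(0)}$, and $R_0=1$. A tree of level $j$ is obtained from Lemma 13 with parameters $q,D_j,R_j$ and $X=x^{(j-1)}/\|x^{(j-1)}\|_2$. Its $R_j$ new spins form a *group* of level $j$, with variable $x^{(j)}=S/\Sigma_j$. Here $\Sigma_0=1$ and $\Sigma_j\asymp D_j^{3/2}q^{j+2}$ for $j\ge1$. For all $j$ we have $\Sigma_j/R_j\le q^{-j}$.

In a tree of level $i$, every group of level $j\le i$ satisfies
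$$0\le\mathbb E[x^{(j)}\mid x^{(i)}=y]\le(2/q)^{i-j}y\qquad(y\ge0),\tag{3}$$
and this conditional expectation is odd in $y$. To see this, use induction on $i$. Given $x^{(i)}=y\ge0$, a child has its symmetric law tilted by $e^{yX/q}$. Such a tilt preserves inequalities between odd functions that hold on $[0,\infty)$, and under it $\mathbb Ex^{(i-1)}\le2\psi'(y/q)\le2y/q$.

**The chain.** Let $T=n^3$ and $R=R_n$. The cable $\Gamma_n$ has *chain variables* $x_{-T},\dots,x_T$. For $|i|<T$, the variable $x_i$ is the root variable of its own tree of level $n$. Each port is a group of $R$ further spins, and $x_{\pm T}$ is its sum divided by $\sqrt{DR}$. Consecutive variables interact through the factor $\exp(n^4x_ix_{i+1})$, except that the two outermost links have strength $n^9$.

**Part 1.** An edge between levels $j$ and $j-1$ has coupling $\asymp1/(q\Sigma_j\Sigma_{j-1})$. The total coupling of a level-$j$ spin to its children is thus
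$$O\Big(\frac{D_jq^4R_{j-1}}{q\Sigma_j\Sigma_{j-1}}\Big)=O\Big(\sqrt{D_{j-1}/D_j}\Big)=O(1).$$
The total coupling of a level-$(j-1)$ spin to its parent group is $O(\sqrt{D_j}\,q^{j-1}/\Sigma_{j-1})$. This is $O(1)$ for $j=1$, and $O(n^5/q^2)$ otherwise. Links contribute $n^{O(1)}/q$ per spin. The number of spins is $2^{O(n^2)}$.

**Part 3.** Without links, each chain variable $x$ is symmetric and satisfies $\mathbb Ee^{cD\xi^2}\le2$. Here $\xi=|x|-\rho$, with $\rho=1$ for roots and $\rho=0$ for ports. The ratio $\cosh(hx)/\cosh(\rho h)$ lies between $e^{-|h\xi|}$ and $e^{|h\xi|}$, so
$$\big|\log\mathbb Ee^{hx}-\log\cosh(\rho h)\big|\le C\big(|h|/\sqrt D+h^2/D\big).\tag{4}$$
Under the tilt by $e^{hx}$, the law of $\xi$ therefore has density at most $e^{|h\xi|+C(1+h^2/D)}$. This gives $\mathbb E_he^{cD\xi^2/2}\le e^{C(1+h^2/D)}$, and by Jensen's inequality
$$\mathbb E_h|x|\le2+C|h|/D.\tag{5}$$

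Consider a network as in part 3, and allow extra linear fields of size at most $\theta$ on the chain variables. Given everything outside its tree or port, an unfrozen chain variable is tilted by these fields and by links of total strength at most $3n^9=3D/n$. For large $n$, (5) gives
$$\mathbb E|x_i|\le2+C\theta/D+\tfrac12\max_{j\sim i}\mathbb E|x_j|.$$
All chain variables are bounded by $2^{O(n^2)}$. Iterating, if every frozen port is at least $T/2$ links away from $x_i$, then
$$\mathbb E|x_i|\le5+C\theta/D.\tag{6}$$
The spins of an unfrozen group are exchangeable. By (3) and (6), a spin of level $j$ has absolute magnetization at most $5q^{-j}(2/q)^{n-j}\le5\cdot2^{n-n^2}$. For a port spin the bound is $5\sqrt{D/R}$, which is smaller.

**Part 2.** Let $g(\sigma)$ be the partition function of the half of $\Gamma_n$ with indices $-T,\dots,-1$, with its port frozen to $\sigma$ and with $x_0$ replaced by the constant $1$. By part 1, flipping a spin of $\sigma$ changes $g$ by a factor at most $e^{2\Delta_0}$.

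Summing out the central tree gives a constant times $\mathbb Ee^{hx_0}$, where $h=n^4(x_{-1}+x_1)$. Replacing this expectation by $\cosh h$ gives a kernel $K_0$ proportional to $\sum_sg(s\sigma)g(s\tau)$. By (4), $K(\sigma,\tau)/K_0(\sigma,\tau)$ is the expectation of a variable whose logarithm has absolute value at most
$$\frac Cn\big(1+x_{-1}^2+x_1^2\big).$$
The expectation is under a mixture, over $s=\pm1$, of two independent halves with frozen ports and $x_0=s$.

In each half, (6) bounds the derivative of $\log\mathbb Ee^{\theta x_{\pm1}}$. This gives $\mathbb Ee^{\theta x_{\pm1}}\le e^{6|\theta|+C\theta^2/D}$ for all real $\theta$. Averaging over a centred Gaussian $\theta$ of variance $2$ gives $\mathbb Ee^{x_{\pm1}^2}\le C$. Jensen's inequality, applied to the upper and the lower bound, now yields $K/K_0=1\pm C/n$, uniformly in $\sigma,\tau$.

For rigidity, glue $j\in\{2,3\}$ halves along their ports, and put a free spin $s_l$ in place of $x_0$ in the $l$-th half. The law of $(s_1,\dots,s_j)$ is proportional to $\sum_\sigma\prod_lg(s_l\sigma)$. It suffices to show $\mathbb P[s_1\ne s_2]\le e^{-n^4/3}$, and by Griffiths' inequality we may take $j=2$.

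In this chain, the marginal of a root variable is its law without links, multiplied by two moment generating functions of symmetric variables. That factor is even and increasing in $|x|$, so $\mathbb P[|x|<1/2]\le2e^{-cD/4}$.

Condition on the absolute values of all root variables, and suppose they are at least $1/2$. After summing out the port, the sign changes along the chain are independent. Across an ordinary link, a change has probability at most $e^{-n^4/2}$. For the port, let $y,y'\ge n^9/(2\sqrt{DR})$ be the absolute fields that the two adjacent roots exert on each of its spins. A change across the port has probability at most
$$\Big(\frac{\cosh(y-y')}{\cosh(y+y')}\Big)^R\le e^{-2R\tanh y\tanh y'}\le e^{-n^8/8}.$$
A union bound over the $O(n^3)$ roots and links completes the proof. ∎

### 7.3 Proof of Lemma 10

**Part 1.** Route an edge $uv$ as follows. From the new position of $u$, take $P$ steps in direction $\operatorname{pos}(v)-\operatorname{pos}(u)$. If that vector is zero, take $P/2$ steps along the first axis and return. Then correct the first coordinate, and then the second.

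The walk has length between $P$ and $3P$. At each of its points, one of the first two coordinates is congruent modulo $P$ to $\iota(u)$ or $\iota(v)$. A point on the walk thus determines an endpoint of the edge up to boundedly many choices. Slow the walk to exactly $4P$ steps, pausing at most three times after each step. The resulting load is bounded in terms of $d$ alone.

**Part 2.** We first assign a connected set of lattice points to each spin of $\Gamma_n$, so that adjacent spins have intersecting sets and each point lies in $2^{O(n)}$ sets.

*In the plane.* Give each root group and each port the square $[0,q^{2n})^2$, treating ports as groups of level $n$. Split the square of a level-$j$ group into $q^4$ subsquares of side $q^{2j-2}$, and assign $D_j$ of its children to each. A spin of level $0$ receives its one-point square. For $j\ge1$, spin $i$ of a level-$j$ group receives the points $(u,v)$ of its square with
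$$u\equiv i\pmod{q^{2j}}\qquad\text{or}\qquad v\equiv i\pmod{q^{2j-2}}.$$
This set is connected. It contains a full column of its square and a full row of every subsquare, which gives all required intersections. On each level, a point lies in the squares of at most $(2T+1)\prod_jD_j=2^{O(n)}$ groups. Within one group it lies in at most $2D_j^2q^4=2^{O(n)}$ sets.

*Folding into $d$ dimensions.* Let $m$ be the least even integer with $m^d\ge q^{2n}$. Put $M=m^2=2^{4n^2/d+O(1)}$ and $k=\lfloor d/2\rfloor$, and let $\tau(y)$ be the distance from $y$ to $2M\mathbb Z$. Define $\Phi(u,v)$ to have the coordinates
$$\tau(\lfloor u/M^i\rfloor),\ \tau(\lfloor v/M^i\rfloor)\qquad(0\le i<k),$$
followed by $\lfloor mu/M^k\rfloor+\lfloor v/M^k\rfloor$ if $d$ is odd.

The image lies in $[0,2M]^d$, and a unit step changes each coordinate by at most $1$. The first $2k$ coordinates determine $u$ and $v$ modulo $M^k$ up to $4^k$ choices. For odd $d$, the last coordinate then determines $m\lfloor u/M^k\rfloor+\lfloor v/M^k\rfloor$, and hence both quotients. So $\Phi$ is at most $4^k$-to-one. Replace each set by the $\ell_\infty$ neighbourhood of radius $1$ of its image. The new sets have the required properties.

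*Positions of the ports.* The sets of the $i$-th spins of both ports contain $\Phi(u,u)$, where $u=i\bmod q^{2n}$. Such points have equal first two coordinates, so a line parallel to the first axis contains at most one of them. Extend both sets along that line, by fewer than $M$ steps, to a point $z_i$ whose coordinate sum is divisible by $M$. Each point still lies in $2^{O(n)}$ sets. Moreover, every axis-parallel line now contains $z_i$ for only $2^{O(n)}$ indices $i$.

*The blueprint.* Replace each spin by a hard path that walks around a spanning tree of its set, starting at $z_i$ in the case of a port spin. For each edge of $\Gamma_n$, choose a common point of the two sets. There, join the two paths by three edges in the order hard, soft, hard, and give the soft edge the coupling of the original edge. Let the paths pause so that these attachments use distinct vertices. To the start of each port path attach a hard path of $M$ edges, called a *lead*, whose free end is the terminal. This is a blueprint whose contraction is $\Gamma_n$.

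Now let $G$ have a placement of load $P_0$. For each edge $uv$, lay all $2^{k_n}$ copies of this blueprint on top of one another, translated by $M\operatorname{pos}(u)$. Run each lead $M/2$ steps along the first axis and back. The exception is the $v$-end when $\operatorname{pos}(v)\ne\operatorname{pos}(u)$, where the leads run straight to $M\operatorname{pos}(v)+z_i$.

The $i$-th terminal at each vertex $v$ then lies at $M\operatorname{pos}(v)+z_i$, so the copies fit together. By the choice of the $z_i$, the load is at most an even number $P=2^{O(n)}$ that does not depend on $G$. Let $B_n$ be the blueprint with each edge subdivided into $4P$ edges, keeping one piece of each soft edge soft. It has $2^{O(n^2)}$ vertices, and part 1 gives the required placement with $L_n=PM$. ∎
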